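# Distributional Difference-in-Differences with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional Difference-in-Differences imposes parallel trends on distribution functions after a link transformation. The researcher chooses the link, and the estimated effects depend on that choice. This paper shows that the link can instead be learned from the model's over-identifying restrictions, with a fixed number of groups and periods, no covariates, and group and time effects that are unknown functions of the outcome threshold. Under an explicit coverage condition, and for almost every smooth configuration of these effects, the link is identified among all increasing links on a chosen window of probabilities. A least-squares estimator recovers the link and the distribution treatment effect on the treated at the rate $\sqrt N$, uniformly over thresholds, with a Gaussian limit that the bootstrap reproduces. One over-identifying restriction does not suffice when the distributions do not cross, whereas two can. For rounded outcomes, the identified set shrinks polynomially with the rounding unit.

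## 1 Introduction

Many policy questions concern the probability that an outcome falls below a threshold. A convenient Difference-in-Differences (DiD) model for such questions assumes that untreated distribution functions (DFs) are additive in group and time effects once a link $\Phi^{-1}$ has been applied. The link matters. Suppose that a control-group probability rises from $0.50$ to $0.70$ and that the treated group starts at $0.75$. The counterfactual probability is $0.875$ under the logistic link and $0.95$ under the identity. An observed value of $0.91$ gives effects of opposite signs.

With several pre-treatment periods or control groups, the model is over-identified at every threshold. It is natural to ask whether these restrictions determine the link. The usual arguments do not apply. Unknown links in additive models are recovered by varying the additive components separately and continuously (Luce and Tukey, 1964; Horowitz, 2001; Horowitz and Mammen, 2007). Here groups and periods are finite, and moving the threshold changes all effects at once by unknown amounts.

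The starting point of this paper is Djuazon and Tsyawo (2024), who develop uniform inference for a known link and test the functional over-identifying restrictions given that link. Wooldridge (2023) and Fernández-Val et al. (2024) also take the link as known. Roth and Sant'Anna (2023) and Kim and Wooldridge (2024) study the identity link. Changes-in-changes (Athey and Imbens, 2006) needs no link but rests on a different, non-nested restriction. Among recent contributions, Hounyo (2026) obtains bounds that, for a binary outcome, are valid under parallel trends on any increasing scale. Ryu (2026) studies the sign and minimum size of a mean effect when the Box–Cox transformation of the outcome is unknown. None of these DiD papers identifies an unknown link nonparametrically.

This paper makes three contributions. First, it proves that the over-identifying restrictions generically identify the link, and with it the counterfactual DF. Second, it shows that one restriction does not suffice when the DFs do not cross, while two groups and three pre-treatment periods can. Third, it shows that estimating the link costs nothing in the rate of convergence.

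The proof expresses the link at one probability as a signed average of its values at other probabilities, and iterates this identity. For generic effects, the terms in the expansion cancel at high frequencies. The restrictions can then be inverted with a loss of *less than half a derivative*, which is enough for uniform $\sqrt N$ estimation. The use of non-backtracking paths and the exclusion of "tangles" are borrowed from random graph theory (Friedman, 2008; Bordenave, 2020), in particular from the treatment of random signs by Mohanty, O'Donnell and Paredes (2020). High-frequency cancellation for composition operators goes back to Dolgopyat (1998). Perturbing an orbit at a single point is a familiar device in dynamics; see Kaloshin and Hunt (2007).

Section 2 gives the model and the identification results, Section 3 develops estimation and inference, and Section 4 concludes. All proofs are in the supplementary material that follows the references.

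## 2 The Model

### 2.1 Setup

There are finitely many groups and periods. Group $g$ is first treated in period $g$, with $g=\infty$ for the never-treated. In the cell $(g,t)$, let $F_{gt}$ be the DF of the observed outcome and $F^0_{gt}$ that of the untreated potential outcome. Thresholds range over a compact interval $\mathcal Y$. A *link* is a continuous increasing bijection $\Phi:\mathbb R\to(0,1)$, and $\psi:=\Phi^{-1}$.

**Assumption 1 (Distributional Parallel Trends and No-Anticipation).** For some unknown link and unknown functions $\beta_g,\gamma_t$,
$$\psi\big(F^0_{gt}(y)\big)=A_{gt}(y):=\beta_g(y)+\gamma_t(y),\qquad y\in\mathcal Y .$$
Moreover, $F^0_{gt}=F_{gt}$ whenever $t<g$.

Fix a *block* $\mathcal C$ of untreated cells, consisting of $n_G$ groups in $n_T$ periods. A *rectangle* $R\subset\mathcal C$ consists of two groups in two periods. Assumption 1 implies
$$\sum_{c\in R}\pm\,\psi\big(F_c(y)\big)=0,\qquad y\in\mathcal Y, \tag{1}$$
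where the signs, here and below, are those of a difference-in-differences. There are $(n_G-1)(n_T-1)$ linearly independent restrictions of this form.

The link is to be learned on a compact *window* $J=[\underline u,\overline u]\subset(0,1)$. Write $I:=\psi(J)$, and call the points of $I$ *levels*.

### 2.2 Parameters of interest

Fix a treated group $g$, a control group $h$, and periods with $s<g\le t<h$. The distribution treatment effect on the treated is $\mathrm{DTT}:=F_{gt}-F^0_{gt}$, where
$$F^0_{gt}=\psi^{-1}\big(\psi(F_{gs})+\psi(F_{ht})-\psi(F_{hs})\big). \tag{2}$$
Quantile treatment effects (QTT) are differences of the left-inverses of $F_{gt}$ and $F^0_{gt}$. Increasing affine transformations of $\psi$ leave (2) unchanged. Let $\mathcal Y_1\subset\mathcal Y$ be any set of thresholds on which the four DFs in (2) stay in a compact subset of the interior of $J$.

### 2.3 Identification

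**Assumption 2 (Regularity).** $\Phi$ is $C^\infty$ with $\Phi'>0$. For each $c\in\mathcal C$, $A_c$ is $C^\infty$ with positive derivative on $\mathcal Y$, and $I$ lies in the interior of $A_c(\mathcal Y)$.

Mass points and censoring outside $\mathcal Y$ are allowed, and the treated outcome may have any distribution. Smoothness is required of the true link only, not of competing links.

A threshold $y$ is *regular* if the numbers $A_c(y)$, $c\in\mathcal C$, are distinct. A rectangle $R\ni c$ is *usable for $c$ at the level $x$* if $y=A_c^{-1}(x)$ is regular and $A_{c'}(y)$ lies in the interior of $I$ for the other three cells $c'$ of $R$. The cell $c$ *covers* $x$ if such a rectangle exists. For $x=\psi(u)$, these properties can be read off the observed DFs and $J$. Finally, let
$$\lambda_*:=\max_{y\in\mathcal Y}\ \max_{c,c'\in\mathcal C}\ A_{c'}'(y)/A_c'(y).$$
This equals one when the differences between cells do not vary with the threshold.

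**Assumption 3 (Coverage).** Every level is covered by more than $2+3\lambda_*^7$ cells.

Some configurations must be excluded however large the block is. If all differences $A_c-A_{c'}$ are constant integers, then $\psi+0.1\sin(2\pi\psi)$ also solves (1). The results are therefore generic, in the probabilistic spirit of Hunt, Sauer and Yorke (1992).

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that is supported in $[-1,1]$ and equals one on $[-3/4,3/4]$. Given a reference configuration $A^\circ=(A^\circ_c)_{c\in\mathcal C}$, obtain $A$ by adding to each group effect and each time effect an independent copy of
$$\varepsilon\sum_{j\ge1}\sum_{i\in\mathbb Z}\sigma_j\,\zeta_{ji}\,\varphi(2^jy-i),\qquad \sigma_j:=j^{-j}. \tag{3}$$
The $\zeta_{ji}$ are independent, with a common $C^\infty$ density supported in $[-1,1]$. Every derivative of (3) is $O(\varepsilon)$. A property holds *generically near $A^\circ$* if, for every sufficiently small $\varepsilon>0$, it holds for $A$ with probability one. This randomness only describes a set of populations. It plays no part in sampling.

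For a function $f$ on $I$, define
$$(T_Rf)(y):=\sum_{c\in R}\pm f\big(A_c(y)\big)\quad\text{on}\quad Y_R:=\{y:A_c(y)\in I\text{ for all }c\in R\}.$$
Let $Tf$ collect these functions over the rectangles whose interval $Y_R$ has positive length. Write $H^\nu$ for the $L^2$ Sobolev space of order $\nu$.

**Definition 1.** The configuration $A$ is *rigid* if:

(a) every $f\in L^2(I)$ with $Tf=0$ is affine;

(b) there are $\tau\in(0,1/2)$ and $C<\infty$ such that, for $\nu\in\{\tau,1\}$ and every $f\in H^\nu(I)$,
$$\inf_{l\text{ affine}}\|f-l\|_{H^{\nu-\tau}(I)}\le C\,\|Tf\|_{H^\nu}. \tag{4}$$

**Theorem 1 (Identification).** *If $A^\circ$ satisfies Assumptions 2 and 3, then rigidity holds generically near $A^\circ$. Under Assumption 1 with a rigid configuration, the inverse of any link compatible with the observed DFs equals $\psi$ on $J$, up to an increasing affine transformation. In particular, $F^0_{gt}$ and $\mathrm{DTT}$ are point identified on $\mathcal Y_1$.*

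### 2.4 Examples

**Example 1 (Ordered cells).** Suppose that the DFs of the block never meet on $\mathcal Y$ and that $|A_c-A_{c'}|<|I|/2$ for all $c,c'$. Consider a cell that belongs to neither the lowest group nor the lowest period. It covers the upper half of $I$, through the rectangle it forms with the lowest cell. The lower half is symmetric. Assumption 3 therefore holds whenever
$$(n_G-1)(n_T-1)>2+3\lambda_*^7 .$$
Three groups in four periods allow $\lambda_*\le1.04$, and ten groups in ten periods allow $\lambda_*\le1.59$. Any finite $\lambda_*$ is allowed in a large enough block.

Assumption 3 is a simple case of the condition used in the proof. The general condition reaches smaller designs.

**Theorem 2 (One Restriction and Two).**

*(a) Let Assumptions 1 and 2 hold with two groups $g,h$, two pre-treatment periods $s,s'$ and one post-treatment period $t$. Suppose that the four pre-treatment DFs never meet on $\mathcal Y$, and that $F_{ht}$ and $F^0_{gt}$ have continuous positive derivatives there. Let $y_0$ be a threshold at which $F_{ht}$ lies strictly between $F_{hs}$ and $F_{hs'}$ and differs from $F_{gs}$ and $F_{gs'}$. Then $F^0_{gt}(y_0)$ is not identified, even among $C^\infty$ links.*

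*(b) With two groups and three pre-treatment periods, there is a non-empty $C^1$-open set of smooth reference configurations near each of which rigidity holds generically.*

### 2.5 Discrete outcomes

An outcome with finite support supplies only finitely many equations (1), so it cannot determine the link. Inequality (4) bounds what is lost. Suppose that a latent outcome satisfies Assumptions 1 and 2 but is recorded after rounding up to a grid whose gaps are at most $\Delta$. The DFs are then observed, and competing links are restricted, only at grid points.

**Corollary 1.** *Suppose that $A$ is rigid and that both endpoints of $I$ are covered. For small $\Delta$, every link satisfying (1) at the grid points gives, through (2), a counterfactual DF within $C\Delta^{(1-2\tau)/3}$ of $F^0_{gt}$ at all grid points in $\mathcal Y_1$.*

## 3 Asymptotic Theory

### 3.1 Sampling

The sampling scheme is that of Djuazon and Tsyawo (2024). Unit $j$ has group $G_j$ and is observed in period $t$ when $S_{jt}=1$. Let $W_j$ collect its group, outcomes and observation indicators.

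**Assumption 4 (Sampling).** $W_1,\dots,W_N$ are i.i.d. For each $t$, $S_{jt}$ is independent of $(Y_{jt},G_j)$. The probabilities $\pi_t:=\mathbb P(S_{jt}=1)$ and $p_g:=\mathbb P(G_j=g)$ are positive.

Dependence over time is unrestricted, so both panels and repeated cross-sections are covered. Let $\widehat F_c$ be the empirical DF of the outcomes observed in cell $c$, and let $\mathbb G_c$ be the Gaussian limit of $\sqrt N(\widehat F_c-F_c)$.

### 3.2 Estimation

Normalise $\psi(\underline u)=0$ and $\psi(\overline u)=1$. Fix $a\in(0,1/24)$, and set $D:=\lceil N^a\rceil$ and $M:=D^5$. For each rectangle, let $\mathcal I_R$ be the set of integers $i$ such that $\widehat F_c(i/M)\in J$ for every $c\in R$. Discard rectangles with fewer than two such integers. For a polynomial $p$, form the placebo contrasts
$$\widehat r_{R,i}(p):=\sum_{c\in R}\pm\,p\big(\widehat F_c(i/M)\big).$$
The estimator $\widehat\psi$ minimises
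$$\sum_R\Big[\widehat r_{R,\min\mathcal I_R}(p)^2+M\sum_{i,\,i+1\in\mathcal I_R}\big(\widehat r_{R,i+1}(p)-\widehat r_{R,i}(p)\big)^2\Big] \tag{5}$$
over polynomials of degree at most $D$ with $p(\underline u)=0$ and $p(\overline u)=1$. This is a linear least-squares problem. Substituting $\widehat\psi$ and the empirical DFs into (2) gives $\widehat F^0_{gt}$, and $\widehat{\mathrm{DTT}}:=\widehat F_{gt}-\widehat F^0_{gt}$.

### 3.3 Weak Convergence and Bootstrap Validity

**Theorem 3.** *Suppose that Assumptions 1, 2 and 4 hold and that $A$ is rigid. With probability tending to one, $\widehat\psi$ is unique and strictly increasing on $J$. Moreover:*

*(a) $\sqrt N(\widehat\psi-\psi)\rightsquigarrow\mathbb Z$ in $C(J)$, jointly with the empirical DFs, where $\mathbb Z$ and the $\mathbb G_c$ are jointly Gaussian with mean zero.*

*(b) With $\mathbb V_c:=\psi'(F_c)\mathbb G_c+\mathbb Z(F_c)$,*
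$$\sqrt N\big(\widehat{\mathrm{DTT}}-\mathrm{DTT}\big)\rightsquigarrow \mathbb G_{gt}-\frac{\mathbb V_{gs}+\mathbb V_{ht}-\mathbb V_{hs}-\mathbb Z(F^0_{gt})}{\psi'(F^0_{gt})}\quad\text{in }\ell^\infty(\mathcal Y_1).$$

*(c) The bootstrap that resamples units and recomputes the estimators consistently estimates these limit laws.*

Uniform bands for the DFs and DTT can thus be computed as in the known-link case. The inversion method of Chernozhukov et al. (2020) converts the DF bands into QTT bands, at quantiles for which the inverted bands lie within $\mathcal Y_1$.

## 4 Conclusion

The restrictions used to test a chosen link can make that choice unnecessary. For generic effects in a finite design with enough coverage, they identify the link and the counterfactual distribution, and they support uniform inference at the parametric rate.

Three limitations remain. The coverage condition is sufficient and is not claimed to be necessary. The asymptotics hold at a fixed population, and precision may be poor near exceptional configurations such as constant effects. Finally, the tuning rates were chosen to simplify the proof, and finite-sample performance is not studied here.

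# Supplementary Material

## S.1 Proofs

Throughout, $C$ denotes a finite constant that may change from line to line.

### S.1.1 An averaging identity

Write $x_{cc'}:=A_{c'}(A_c^{-1}(x))$. Let $Z$ be empty or consist of a single threshold, and let $w:I\to(0,\infty)$ be continuous. At the reference configuration, define the *score*
$$\mu_c(x):=\max_R\ \min_{c'\in R\setminus\{c\}} w(x_{cc'})/w(x),$$
where $R$ ranges over the rectangles usable for $c$ at $x$. Set $\mu_c(x)=0$ if there is no such rectangle or if $A_c^{-1}(x)\in Z$.

**Condition W$(Z)$.** For some $w$ and some $\kappa>0$ with $3\kappa\lambda_*^7<1$, one has $\sum_{c\ne e}\mu_c(x)>1/\kappa$ for all $x\in I$ and $e\in\mathcal C$.

Assumption 3 implies W$(Z)$ for every $Z$, with $w\equiv1$. Indeed, the cells take distinct values at a regular threshold, so excluding one threshold removes at most one covering cell from any level.

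Assume W$(Z)$ until the end of Section S.1.3. Choose constants with
$$\lambda_*<\lambda_0<\lambda,\qquad 3\kappa<\rho^2<\lambda^{-7}.$$
Extend the reference effects to $\mathbb R$ and take $\varepsilon$ small, so that every perturbed $A_c$ is a diffeomorphism of $\mathbb R$ with uniformly bounded derivatives of each positive order, slope bounded away from zero, and slope ratios at most $\lambda_0$.

Fix $(x,e)$. For each $c\ne e$ with positive score, solve the definition of $T_Rf$ for $f(x)$, using the rectangle that attains $\mu_c(x)$. Average these identities with weights proportional to the scores. The weight of $c$ is strictly less than $\kappa\mu_c(x)$. The resulting strict inequalities, and usability, persist for nearby $x$ and nearby $A$. A finite smooth partition of unity therefore gives, for small $\varepsilon$,
$$f(x)=\sum_{c\ne e}\sum_{c'\ne c}k_{ecc'}(x)f(x_{cc'})+r_e(x),\qquad x\in I. \tag{S.1}$$
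The functions $k_{ecc'}$ are smooth, do not depend on the perturbation, and satisfy
$$\sum_{c,c'}|k_{ecc'}(x)|\le3,\qquad |k_{ecc'}(x)|\le\kappa\,w(x_{cc'})/w(x).$$
The remainder $r_e$ is a finite sum of smooth multiples of $(T_Rf)(A_c^{-1}(x))$, so $\|r_e\|_{H^\nu}\le C\|Tf\|_{H^\nu}$ for $0\le\nu\le1$. All thresholds used lie in a fixed compact set $K$ that is disjoint from $Z$, and on which distinct cells take uniformly separated values. All points $x_{cc'}$ used lie in a fixed compact set $I'\subset\operatorname{int}I$.

Take a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $\operatorname{int}I$ and equals one on $I'$. For vectors $\mathbf f=(f_e)_{e\in\mathcal C}$ of functions on $\mathbb R$, define
$$(B\mathbf f)_e(x):=\chi(x)\sum_{c\ne e}\sum_{c'\ne c}k_{ecc'}(x)f_{c'}(x_{cc'}).$$
If every component of $\mathbf f$ equals $\chi f$, then (S.1) gives $(1-B)\mathbf f=(\chi r_e)_e$.

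A *path* of length $\ell$ from $(x_0,e)$ is a sequence of cells $\omega=(c_1,c_1',\dots,c_\ell,c_\ell')$ in which consecutive entries differ and $c_1\ne c_0':=e$. Its *sites* $y_i$ and levels $x_i$ are defined by $y_i=A_{c_i}^{-1}(x_{i-1})$ and $x_i=A_{c_i'}(y_i)$. Its *weight* is $k_\omega:=\prod_i(\chi k_{c'_{i-1}c_ic'_i})(x_{i-1})$. The ratios of $w$ telescope, so
$$(B^\ell\mathbf f)_e(x_0)=\sum_\omega k_\omega f_{c'_\ell}(x_\ell),\qquad \sum_\omega|k_\omega|\le3^\ell,\qquad |k_\omega|\le C\kappa^\ell. \tag{S.2}$$

### S.1.2 Near-coincidences among paths

In this section a *graph* is a finite connected bipartite multigraph, with threshold vertices and level vertices, whose edges are labelled by cells. It is *folded* if the edges at each vertex have distinct labels. Its *rank* is the number of edges minus the number of vertices plus one. An *arc* is a maximal path whose interior vertices have degree two.

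A *tangle* is a folded graph of rank two with no vertex of degree one. It has the shape of a theta, a figure-eight or a barbell, and hence at most three arcs. A graph is *$\eta$-realised* if its vertices can be given real positions, with threshold positions in $K$, such that $|x-A_c(y)|\le\eta$ along every edge with label $c$.

*Folding* means repeatedly identifying two edges that share a vertex and a label, until the graph is folded. The following facts are standard (Stallings, 1983):

- Folding does not increase rank.
- A label-preserving map from a folded graph is injective on fundamental groups.
- If such a map is also surjective on fundamental groups, then it is injective.

Suppose that a graph with at most $n$ edges is $\eta$-realised. Identify some vertices of the same type whose positions differ by $O(\eta)$, and then fold. The result is $C^n\eta$-realised. This is because the $A_c$ are uniformly bi-Lipschitz, so that keeping one of the two positions at each identification multiplies the tolerance by at most a constant.

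**Lemma 1.** *Almost surely, for all large $n$, no tangle with at most $n$ edges is $\exp(-e^{n^{1/3}})$-realised.*

**Proof.** *Step 1: separated tangles are unlikely.* Fix a tangle with at most $n$ edges and small numbers $\eta,\varsigma$. Consider the event that it has an $\eta$-realisation whose threshold positions are pairwise more than $\varsigma$ apart. Choose $j$ with $\varsigma/8<2^{-j}\le\varsigma/4$. The claim is that this event has probability at most
$$C^n\,4^j\,\eta\,\sigma_j^{-2}. \tag{S.3}$$

Since the cells are separated on $K$, the tangle may be assumed to have no parallel edges. Every cycle then contains at least two threshold vertices. In each of the three shapes, one can therefore choose two edges whose removal leaves a spanning tree, and whose threshold endpoints $v_1,v_2$ are distinct and have degree at most three. The values of any three cells can be varied independently by additive effects. Hence, for $k=1,2$, there is a direction $\theta_k\in\mathbb R^{n_G+n_T}$ that raises the cell of the $k$th removed edge by one and fixes the other cells at $v_k$.

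Take a union bound over the position of one root vertex, to accuracy $\eta$, and over the scale-$j$ bumps whose centres are nearest to $v_1$ and $v_2$. There are at most $C4^j/\eta$ choices. The $k$th bump equals one at $v_k$ and vanishes at every other threshold vertex. Move its coefficient vector by $z_k\theta_k$, holding everything else fixed.

The relations along the spanning tree do not involve $(z_1,z_2)$. If two values of $(z_1,z_2)$ both admit realisations of the chosen kind, the positions in the two realisations therefore agree to within $C^n\eta$. The removed edges then confine each $z_k$ to an interval of length $C^n\eta/\sigma_j$. The coefficients have bounded densities with compact support, so Fubini's theorem gives (S.3).

*Step 2: a tangle can be collapsed only $O(\log^2n)$ times.* A *move* identifies two threshold vertices of a tangle and folds. The result has no vertex of degree one, and its rank is two or three. If its rank is two, it is the new tangle. If its rank is three, it has at most six arcs. In that case delete the longest arc. Some component of the remainder has rank two, and the tangle it contains is the new tangle. A move of this second kind multiplies the number of edges by at most $5/6$.

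Consider consecutive moves $\Gamma_0\to\dots\to\Gamma_k$ such that $\Gamma_k$ has more than $5/6$ as many edges as $\Gamma_0$. All these moves are of the first kind, so they are surjective, non-injective, label-preserving maps. The longest arc of $\Gamma_k$ contains at least a third of its edges. All edges of this arc have the same number of preimages in $\Gamma_0$, because every preimage of an interior vertex has degree two. That number is one, since otherwise $\Gamma_0$ would have at least $4/3$ as many edges as $\Gamma_k$.

Remove this open arc from $\Gamma_k$, and its unique lift from each $\Gamma_i$. Each remainder has at most two components and Euler characteristic zero. In the last remainder every component has exactly one cycle, by inspection of the three shapes. Injectivity on fundamental groups and the Euler characteristic imply the same for every remainder.

Each map between remainders is surjective and non-injective. It must therefore merge two components or wrap a cycle at least twice around its image; otherwise it would be an isomorphism on the fundamental group of each component, and hence injective. In either case the product of the cycle lengths is at least halved. Thus $k\le2\log_2n$. The number of edges can shrink by the factor $5/6$ only $O(\log n)$ times, so there is no sequence of $q:=\lceil C\log^2n\rceil$ moves.

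*Step 3: conclusion.* Put $\Lambda_0=n^2$, $\Lambda_{i+1}=\Lambda_i\log^2\Lambda_i$ and $\eta_i=e^{-\Lambda_i}$. Then $\log\Lambda_q=O(\log^3n)$. Apply (S.3) with $\eta=\eta_{i+1}$ and $\varsigma=\eta_i^2$, and sum over the at most $C^n$ tangles. The total is at most $\exp(C\Lambda_i\log\Lambda_i-\Lambda_{i+1})\le e^{-n^2}$ for large $n$. By Borel–Cantelli, almost surely none of these events occurs for large $n$ and $i<q$.

An $\eta_{i+1}$-realised tangle then has two threshold vertices within $\eta_i^2$ of each other. The corresponding move gives a tangle realised with tolerance $C^n\eta_i^2\le\eta_i$. An $\eta_q$-realised tangle would thus admit $q$ moves, contradicting Step 2. Finally, $\eta_q\ge\exp(-e^{n^{1/3}})$ for large $n$. ∎

**Lemma 2.** *There is a constant $C_1$ with the following property. Suppose that no tangle with at most $6b$ edges is $C_1^b\eta$-realised. Among the paths of length $b$ and non-zero weight from a given $(x_0,e)$:*

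*(a) at most $Cb$ have their last site within $\eta$ of a given number;*

*(b) at most $Cb^2$ have their last site within $\eta$ of one of their own earlier sites.*

**Proof.** Up to its last site, a path is a reduced word $c_1^{-1}c_1'\cdots c_b^{-1}$ in the free group on $\mathcal C$. The final cell $c_b'$ contributes only a constant factor to the counts.

*Part (a):* Fix one such word $\omega_0$. Given two others $\omega_1,\omega_2$, glue the three paths at both ends and fold. The result contains no tangle, so its rank is at most one. Hence $\omega_1\omega_0^{-1}$ and $\omega_2\omega_0^{-1}$ commute. Pairwise commuting elements of a free group lie in a cyclic subgroup, and such a subgroup has at most $8b+1$ elements of length at most $4b$.

*Part (b):* Fix one such path and take another. Glue their starting points, glue each last site to the earlier site near it, and fold. The rank is again at most one. In the image of either path, every vertex other than the start has degree at least two. Both images therefore consist of the unique cycle together with the segment joining it to the start. So the second path has its last site within $C^b\eta$ of one of the $b$ sites of the first. Now apply the argument of (a) with radius $C^b\eta$. ∎

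### S.1.3 Cancellation at high frequencies

For cells $e,e'$, let $\Sigma_\ell(x_0,\xi)$ be the sum of $k_\omega\exp(\mathrm i\xi x_\ell)$ over the paths of length $\ell$ from $(x_0,e)$ with $c'_\ell=e'$.

**Lemma 3.** *There are events $\Omega_\ell$, almost surely occurring for all large $\ell$, such that*
$$\mathbb E\big[\mathbf 1_{\Omega_\ell}|\Sigma_\ell(x_0,\xi)|^2\big]\le C\rho^{2\ell}\qquad\text{for all }x_0\text{ and all }|\xi|\ge\lambda^{2\ell}.$$

**Proof.** It suffices to consider large $\ell$. Let $j$ be the smallest integer with $\sigma_j\le\lambda^{-\ell}$, and put $\delta=2^{-j}$ and $b=\lceil\log^2\ell\rceil$. Then
$$\sigma_j\ge\lambda^{-\ell}/(C\ell),\qquad \log(1/\delta)\asymp\ell/\log\ell .$$
Let $A^-$ be $A$ with its scale-$j$ terms removed. Restoring these terms, with any admissible coefficients, moves every site by at most $C\ell\lambda_0^\ell\sigma_j\le\delta/4$.

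Let $\Omega_\ell$ be the event that no tangle with at most $6b$ edges is $\sqrt\delta$-realised under $A^-$. This event depends only on $A^-$. By Lemma 1, it almost surely occurs for all large $\ell$. On $\Omega_\ell$, no such tangle is $\frac12\sqrt\delta$-realised under $A$, so Lemma 2 applies to $A$ with $\eta=6\ell\delta$.

Expand $|\Sigma_\ell|^2$ as a sum over pairs of paths. Call a pair *good* if, under $A^-$, one of its $2\ell$ sites is more than $2\delta$ away from all the others, and *bad* otherwise.

*Good pairs.* Condition on $A^-$. Let the isolated site be $y_i$, in the first path say, and consider the scale-$j$ bump whose centre is nearest to it. Whatever the scale-$j$ coefficients are, this bump equals one at that site and vanishes at all other sites of the pair. Choose a group or time effect that enters $A_{c_i'}$ but not $A_{c_i}$. Let $z$ be its coefficient on this bump, and condition on all other coefficients.

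The second path and the first $i-1$ steps of the first path do not depend on $z$. Step $i$ gives $x_i(z)=x_i(0)+\varepsilon\sigma_jz$. The remaining steps apply a map $G$ that does not depend on $z$ and is a composition of at most $\ell$ steps. By the chain rule, $G'\ge\lambda_0^{-\ell}$, and the $p$th derivatives in $x_i$ of $\log G'$ and of all later levels are at most $C_p\ell^{p+1}\lambda_0^{p\ell}$.

Since $\sigma_j\le\lambda^{-\ell}$, the normalised phase
$$z\mapsto \frac{G(x_i(z))}{\varepsilon\sigma_jG'(x_i(0))}$$
has derivative bounded away from zero, and its derivatives of each positive order are bounded uniformly in $\ell$. The $p$th derivative in $z$ of the product of the two weights is at most $C_p9^\ell$. The frequency multiplying the normalised phase has absolute value
$$|\xi|\,\varepsilon\sigma_jG'(x_i(0))\ge(\lambda/\lambda_0)^\ell/(C\ell).$$
Integrate by parts $p$ times against the smooth, compactly supported density of $z$. The conditional expectation of the term is at most $C_p9^\ell\ell^p(\lambda_0/\lambda)^{p\ell}$ in absolute value. There are at most $|\mathcal C|^{4\ell}$ pairs, so for a large fixed $p$ the good pairs contribute at most $C\rho^{2\ell}$.

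*Bad pairs.* These are bounded deterministically on $\Omega_\ell$. Number the steps $1,\dots,2\ell$, with the first path first. Under $A$, every site of a bad pair is within $3\delta$ of another. The sites thus form clusters with at least two members and diameter at most $\eta$. Call a step *old* if its site is within $\eta$ of an earlier site. At least $\ell$ steps are old.

Some residue class modulo $b$ contains at least $\ell/b$ old steps. Consider the disjoint runs of $b$ steps that end at them. All but at most two of these runs lie within a single path. Select $q=\lceil\ell/b\rceil-2$ runs that do. There are at most $b\,2^{2\ell/b+1}$ possible selections.

Fix a selection, and sum the absolute weights from the last step backwards. By (S.2), a step outside the selected runs contributes a factor of at most $3$. Given the preceding steps, Lemma 2 leaves at most $C\ell b^2$ possibilities for a selected run, each of weight at most $C\kappa^b$. The bad pairs therefore contribute at most
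$$b\,2^{2\ell/b+1}\,3^{2\ell-qb}\,(C\ell b^2\kappa^b)^q=(3\kappa)^\ell e^{o(\ell)}\le C\rho^{2\ell}.\qquad∎$$

**Lemma 4.** *There is $\tau\in(0,1/2)$ such that, almost surely:*

*(a) the functions $f\in L^2(I)$ with $T_Rf=0$ almost everywhere on $K\cap Y_R$, for every $R$, form a finite-dimensional subspace of $C^2(I)$;*

*(b) for $\nu\in\{\tau,1\}$, there is a compact operator $\mathcal K$ from $H^{\nu-\tau}(I)$ to a Hilbert space such that $\|f\|_{H^{\nu-\tau}}\le C\|Tf\|_{H^\nu}+\|\mathcal Kf\|$ for all $f\in H^\nu(I)$.*

**Proof.** For $m\ge1$, let $P_m$ be the Fourier projection onto $2^{m-1}\le|\xi|<2^m$, and let $P_0$ project onto $|\xi|<1$. Integrating Lemma 3 over $x_0\in I$ and over $\xi$ bounds a Hilbert–Schmidt norm:
$$\mathbb E\big[\mathbf 1_{\Omega_\ell}\|B^\ell P_m\|_{\mathrm{HS}}^2\big]\le C2^m\rho^{2\ell}\qquad\text{if }\ell\ge1\text{ and }2^{m-1}\ge\lambda^{2\ell}.$$
Divide by $m^42^m\rho^{2\ell}$ and sum over these pairs $(m,\ell)$, for which $\ell\le Cm$. The sum is finite. Hence, almost surely and with a random constant,
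$$\|B^\ell P_m\|_{L^2\to L^2}\le Cm^22^{m/2}\rho^\ell\qquad\text{whenever }2^{m-1}\ge\lambda^{2\ell}. \tag{S.4}$$
The finitely many $\ell$ for which $\Omega_\ell$ fails are absorbed in the constant.

The chain rule, applied to each path in (S.2) and to its adjoint, gives $\|B^\ell\|_{H^p\to H^p}\le C_pC_0^\ell\lambda_0^{|p|\ell}$ for every integer $p$, with $C_0$ independent of $p$. Consequently, for every $p\ge0$,
$$\|P_mB^\ell P_{m'}\|_{L^2\to L^2}\le C_pC_0^\ell\big(\lambda_0^\ell\,2^{-|m-m'|}\big)^p. \tag{S.5}$$

Set $\ell_0=0$, and for $m\ge1$ let $\ell_m$ be the largest integer with $\lambda^{3\ell_m}\le2^{m-1}$. Fix $m\ge1$, $\ell\le\ell_m$ and $\nu\in[0,5/2]$, and write $P_mB^\ell=\sum_{m'}P_mB^\ell P_{m'}$. If $2^{|m-m'|}\le\lambda^\ell$, then (S.4) applies to $m'$, and
$$2^{(m-m')\nu}2^{m'/2}\le2^{m/2}\lambda^{2\ell}.$$
By (S.5) with $p$ large, the other terms have total norm at most $C\rho^\ell$ on $H^\nu$. Together with the chain-rule bound and interpolation, this gives a non-random $C_2>1$ with
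$$\|P_mB^\ell\|_{H^\nu\to H^\nu}\le C\min\big\{C_2^\ell,\ m^32^{m/2}(\rho\lambda^2)^\ell\big\}. \tag{S.6}$$

Define
$$Q:=\sum_mP_mB^{\ell_m},\qquad L:=\sum_mP_m\sum_{\ell<\ell_m}B^\ell,\qquad\text{so that}\quad 1=Q+L(1-B).$$
Since $2^{m/2}\le C\lambda^{3\ell_m/2}$ and $\rho\lambda^{7/2}<1$, the bound (S.6) at $\ell=\ell_m$ decays geometrically in $m$. Hence, for some $\iota>0$, $Q$ maps $H^\nu$ boundedly into $H^{\nu+\iota}$ for all $\nu\in[0,5/2]$.

Next choose $\theta\in(0,1)$ with $C_2^{1-\theta}(\rho\lambda^2)^\theta\le1$. The weighted geometric mean of the two bounds in (S.6) is at most $Cm^32^{\theta m/2}$. Hence $L$ maps $H^\nu$ boundedly into $H^{\nu-\tau}$ for any fixed $\tau\in(\theta/2,1/2)$.

Let every component of $\mathbf f$ equal $\chi f$. Then $\mathbf f=Q\mathbf f+L(\chi r_e)_e$, and (S.1) recovers $f$ on all of $I$ from $\chi f$ and $r_e$. This proves (b), with $\mathcal Kf$ a multiple of the restriction of $Q\mathbf f$ to $I$; this map is compact by Rellich's theorem.

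In (a), $r_e=0$ and so $\mathbf f=Q\mathbf f$. Iteration gives $\|f\|_{H^{5/2+\iota}(I)}\le C\|f\|_{L^2(I)}$. Sobolev embedding gives $f\in C^2(I)$, and Rellich's theorem gives finite dimension. ∎

### S.1.4 Proof of Theorem 1

Call an open interval of thresholds *free* if it is disjoint from the set $K$ constructed under some W$(Z)$. Under Assumption 3, every threshold has a free neighbourhood. Cover $\mathcal Y$ by finitely many of these, and take $\varepsilon$ small enough for all the corresponding constructions.

Fix a rectangle $R$ and an interval $U$ with rational endpoints inside one of these neighbourhoods. Choose infinitely many bumps in (3) with disjoint supports in $U$, and call their centres $y_1,y_2,\dots$. Condition on the coefficients of all other bumps. This fixes $A$ outside $U$, and therefore fixes the space
$$E_0:=\{f\in C^2(I):T_{R'}f=0\text{ a.e. on }Y_{R'}\setminus U\text{ for all }R'\}.$$
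By Lemma 4(a), almost surely $E_0$ is finite-dimensional and contains the $L^2$ kernel of $T$.

The vectors $v_i=(A_c(y_i))_{c\in R}$ are conditionally independent, and each has a density on the hyperplane $\mathcal V=\{v:\sum_{c\in R}\pm v_c=0\}$. Put $\mathcal V_I=\mathcal V\cap(\operatorname{int}I)^4$, and define $\widetilde f(v)=\sum_{c\in R}\pm f(v_c)$ on this set. Let
$$E_i=\{f\in E_{i-1}:\widetilde f(v_i)=0\}\quad\text{if }v_i\in\mathcal V_I,$$
and $E_i=E_{i-1}$ otherwise. Let $\mathcal N_i\subset\mathcal V_I$ be the common zero set of the functions $\widetilde f$ with $f\in E_{i-1}$. This set is determined by $v_1,\dots,v_{i-1}$. By Lebesgue's density theorem, almost surely each $v_i$ either lies outside $\mathcal N_i$ or is a density point of it.

Suppose now that $A_c(U)\subset\operatorname{int}I$ for all $c\in R$. Then every $E_i$ contains $\ker T$, and the dimension drops whenever $v_i\notin\mathcal N_i$. So some $v_i$ is a density point of $\mathcal N_i$. A $C^2$ function has zero gradient and zero Hessian at a density point of its zero set. The mixed derivative of $\widetilde f$ along the indicators of the group and of the period of $c$ is $\pm f''(v_c)$. Hence
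$$f''(A_c(y_i))=0\qquad\text{for all }f\in\ker T\text{ and }c\in R.$$

Almost surely, this conclusion holds for all the countably many pairs $(U,R)$ at once. Given $x\in\operatorname{int}I$, take a cell $c$ that covers $x$ and a usable rectangle, and let $U$ shrink to $A_c^{-1}(x)$. Continuity gives $f''(x)=0$. This proves Definition 1(a).

If (4) failed, there would be functions $f_n$ of unit norm in $H^{\nu-\tau}(I)$, orthogonal there to the affine functions, with $\|Tf_n\|_{H^\nu}\to0$. By Lemma 4(b), a subsequence would be Cauchy. Its limit would be a non-affine element of $\ker T$, which is impossible. Thus $A$ is rigid.

Finally, let $\widetilde\psi$ be the inverse of another compatible link. By (1), $T(\widetilde\psi\circ\Phi)=0$. Hence $\widetilde\psi$ is an affine function of $\psi$ on $J$, with positive slope, and (2) is unchanged on $\mathcal Y_1$. ∎

### S.1.5 Proof of Theorem 2

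**Part (a):** Order the four pre-treatment indices as $A_1<A_2<A_3<A_4$, so that $A_1+A_4=A_2+A_3$. The distinct points $A_{ht}(y_0)$ and $A_{gt}(y_0)$ lie in $(A_1(y_0),A_4(y_0))$. On the closure of this interval, choose a smooth $f$ that equals one at $A_{ht}(y_0)$ and vanishes near $A_{gt}(y_0)$ and near $A_1(y_0),\dots,A_4(y_0)$.

Extend $f$ through the equation
$$f(A_1(y))+f(A_4(y))=f(A_2(y))+f(A_3(y)),$$
solving for $f(A_4(y))$ when $y>y_0$ and for $f(A_1(y))$ when $y<y_0$. The gaps between the indices are bounded below, so finitely many steps cover $\mathcal Y$. The extension is smooth because all four terms vanish for $y$ near $y_0$. Extend $f$ further to a smooth function with compact support.

For small $\epsilon\ne0$, the function $\widetilde\psi=\psi+\epsilon f\circ\psi$ is the inverse of a smooth link and satisfies (1). The counterfactual $\widetilde F$ that it defines through (2) is $C^1$-close to $F^0_{gt}$, and so is increasing on $\mathcal Y$. This gives a second model satisfying Assumption 1 with the same observed DFs. At $y_0$, one has $\widetilde\psi(\widetilde F)=\widetilde\psi(F^0_{gt})+\epsilon$, so the two counterfactuals differ.

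**Part (b):** After an affine rescaling of the index, take $I=[-X,X]$ and $\mathcal Y=[-X-5,X+5]$ with $X$ large. Label the groups $0,1$ and the pre-treatment periods $0,1,2$, and set
$$A^\circ_{gt}(y)=y+\beta g+t,\qquad w(x)=e^{-x^2/X}.$$
First put $\beta=1$ and ignore regularity. For $x\ge0$, let $z=e^{2x/X}$. For bounded $v$, one has $w(x+v)/w(x)=z^{-v}(1+O(1/X))$. Up to the factor $1+O(1/X)$, rectangles on adjacent periods give the following scores.

| Cell | $(1,2)$ | $(1,1)$ | $(0,2)$ | $(0,1)$ | $(1,0)$ | $(0,0)$ |
|---|---|---|---|---|---|---|
| Score at least | $z$ | $z$ | $1/z$ | $1/z$ | $1/z$ | $1/z^2$ |

For $0\le x\le X-3$, all six are available, and deleting any one leaves a sum of at least $z+3/z\ge2\sqrt3>3.4$. For $x>X-3$, the first two are available and each exceeds $7$. For $0\le x\le10$, deleting any two leaves a sum of at least $4-O(1/X)$. Negative levels are symmetric.

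These inequalities have uniform slack. They persist when $\beta$ is slightly less than one, which makes every threshold regular, and then throughout a $C^1$-neighbourhood, in which $\lambda_*$ is close to one. With $\kappa=1/3.4$, every reference in this neighbourhood satisfies W$(\varnothing)$, and also W$(\{y\})$ for all $|y|\le5$.

The argument of Section S.1.4, applied to these thresholds, shows that generically every $f\in\ker T$ is $C^2$ on $I$ and affine on $[-4,4]$. Subtract this affine function. The rectangle on periods $0,1$ expresses $f(x)$ through values near $x-1$ and $x-2$, and also through values near $x+1$ and $x+2$. The interval on which $f$ vanishes therefore extends to all of $I$. Inequality (4) follows as before. ∎

### S.1.6 Proof of Corollary 1

Let $\widetilde\psi$ be the inverse of the competing link, and put $f=\widetilde\psi\circ\Phi$, normalised so that $f(I)=[0,1]$. Each $T_Rf$ is bounded by two, has variation at most four, and vanishes at the grid points of $Y_R$. Its $L^1$ norm is thus $O(\Delta)$. After extension by zero,
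$$\|T_Rf(\cdot+v)-T_Rf\|_{L^2}^2\le C\min\{|v|,\Delta\}.$$
Integration against $|v|^{-1-2\tau}dv$ gives $\|Tf\|_{H^\tau}^2\le C\Delta^{1-2\tau}$. Bounded monotone functions belong to $H^\tau(I)$. By (4), $\|f-l\|^2_{L^2}\le C\Delta^{1-2\tau}$ for some affine $l$, whose slope is necessarily bounded.

Let $I''$ be a fixed compact interval in $\operatorname{int}I$. Since $f$ is monotone, a discrepancy $d$ between $f$ and $l$ at a point of $I''$ contributes at least $d^3/C$ to the squared $L^2$ distance. Hence
$$\sup_{I''}|f-l|\le C\Delta^{(1-2\tau)/3}. \tag{S.7}$$

It remains to bound the slope of $l$ from below. Take a rectangle usable for a cell $c$ at $\max I$, and apply (1) at the first grid point above $A_c^{-1}(\max I)$. If $I''$ is large enough and $\Delta$ is small, this gives $1\le\max_{I''}f+\operatorname{osc}_{I''}f$. The lower endpoint similarly gives $0\ge\min_{I''}f-\operatorname{osc}_{I''}f$. So $\operatorname{osc}_{I''}f\ge1/3$, and by (S.7) the slope of $l$ is bounded away from zero.

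The competing counterfactual is $\Phi(x)$, where $f(x)=f(A_{gs})+f(A_{ht})-f(A_{hs})$. By (S.7) and the monotonicity of $f$, $|x-A_{gt}|\le C\Delta^{(1-2\tau)/3}$ on $\mathcal Y_1$. ∎

### S.1.7 Proof of Theorem 3

**A Hilbert space.** Let $\mathcal H$ consist of the tuples $v=(v_R)$ of functions in $H^1(\mathcal Y)$, with
$$\|v\|^2=\sum_R\Big\{v_R(\min\mathcal Y)^2+\int(v_R')^2\Big\}.$$
Functions defined on a subinterval are extended by constants. Put $\mathsf Tp:=T(p\circ\Phi)$. Let $\mathcal P_D$ be the polynomials of degree at most $D$ that vanish at both endpoints of $J$, with the norm $\|\mathsf Tp\|$.

Set $\alpha=1/2-\tau$. Inequality (4) with $\nu=1$ and the embedding $H^{1-\tau}\subset C^\alpha$ give
$$\|p\|_{C^\alpha(J)}\le C\|\mathsf Tp\|,\qquad p\in\mathcal P_D, \tag{S.8}$$
where the endpoint conditions control the affine term. For each $u\in J$, there is thus a unique $v_u$ in the closure of $\bigcup_D\mathsf T\mathcal P_D$ such that $\langle v_u,\mathsf Tp\rangle=p(u)$ for all these polynomials.

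With probability tending to one, the retained rectangles are exactly those for which $Y_R$ has positive length, and the extreme selected grid points are within $2/M$ of the endpoints of $Y_R$. This leaves a bounded number of possible selections. It therefore suffices to prove tightness and an asymptotically linear expansion along every deterministic sequence of such selections, with the same limiting influence function.

**Linearisation.** Let $\Pi$ denote linear interpolation on the selected grids. Put $\mathsf Sp=\Pi\big(\sum_{c\in R}\pm p(F_c)\big)_R$, and define $\widehat{\mathsf S}p$ in the same way with $\widehat F_c$. The criterion (5) equals $\|\widehat{\mathsf S}p\|^2$.

Markov's inequality for polynomials bounds $|p^{(k)}|$ by $C_kD^{2k}\sup_J|p|$ within distance $D^{-2}$ of $J$. Together with (S.8), this gives, as operators on $\mathcal P_D$,
$$\|\mathsf S-\mathsf T\|\le C\big(D^4/M+D^2/\sqrt M\big)=o(1),\qquad \|\widehat{\mathsf S}-\mathsf S\|=O_p\big(D^7N^{-1/2}\big).$$
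Since $\mathsf T$ is an isometry, the least-squares inverses $\mathsf S^+$ and $\widehat{\mathsf S}^+$ exist and are bounded with probability tending to one. Moreover, $\|\mathsf S^+-\mathsf T^+\|=o(1)$ and $\|\widehat{\mathsf S}^+-\mathsf S^+\|=O_p(D^7N^{-1/2})$.

By Jackson's theorem, there are normalised polynomials $\psi_D$ of degree at most $D$ that approximate $\psi$ in $C^1$, on a neighbourhood of $J$, faster than any power of $D$. The minimiser of (5) satisfies $\widehat\psi-\psi_D=-\widehat{\mathsf S}^+\widehat{\mathsf S}\psi_D$. Write $\mathbb G_N$ for the empirical process of the $W_j$, and define
$$V_R(W;y):=\sum_{c=(g,t)\in R}\pm\,\psi'(F_c(y))\,\frac{S_t\mathbf 1\{G=g\}}{\pi_tp_g}\big(\mathbf 1\{Y_t\le y\}-F_c(y)\big).$$
A Taylor expansion and (1) give $\widehat{\mathsf S}\psi_D=N^{-1/2}\Pi\mathbb G_NV+O_p(M/N)$ in $\mathcal H$, and $\|\Pi\mathbb G_NV\|=O_p(M)$. Therefore, uniformly in $u\in J$,
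$$\sqrt N(\widehat\psi-\psi)(u)=\mathbb G_N\Psi_{u,N}+O_p\big(D^{12}N^{-1/2}\big),\qquad \Psi_{u,N}(W):=-\langle v_{u,N},\Pi V(W;\cdot)\rangle. \tag{S.9}$$
Here $v_{u,N}\in\mathsf S\mathcal P_D$ represents the functional $v\mapsto(\mathsf S^+v)(u)$. The remainder is $o_p(1)$ because $a<1/24$.

**Part (a):** By (S.8), $\|v_{u,N}-v_{u',N}\|\le C|u-u'|^\alpha$. The functional $v\mapsto(\mathsf T^+v)(u)$ is represented by the projection of $v_u$ onto $\mathsf T\mathcal P_D$. Hence $v_{u,N}\to v_u$.

Let $y_R$ be the first selected grid point of $R$. If $v$ is piecewise linear on the selected grids and constant outside them, then almost surely
$$\langle v,\Pi V\rangle=\sum_R\Big\{v_R(\min\mathcal Y)\,V_R(W;y_R)+\int v_R'(y)\,V_R(W;dy)\Big\}. \tag{S.10}$$
The measure $V_R(W;dy)$ consists of a bounded density and of bounded atoms at the unit's outcomes. Those outcomes have bounded densities on $\mathcal Y$. The right side of (S.10) is therefore defined for every $v\in\mathcal H$, has mean zero, and has $L^2(\mathbb P)$ norm at most $C\|v\|$. For piecewise linear $v$, it is also bounded by $C\sqrt M\|v\|$.

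It follows that $\Psi_{u,N}\to\Psi_u$ in $L^2(\mathbb P)$, where $-\Psi_u$ is the right side of (S.10) at $v=v_u$ and $y_R=\min Y_R$. This limit does not depend on the selections. The central limit theorem gives joint finite-dimensional convergence, and $\mathbb Z$ has covariance $\mathbb E[\Psi_u\Psi_{u'}]$.

The increment $\Psi_{u,N}-\Psi_{u',N}$ has standard deviation at most $C|u-u'|^\alpha$ and is bounded by $C\sqrt N|u-u'|^\alpha$. Rosenthal's inequality gives, for every integer $k\ge1$,
$$\mathbb E\big|\mathbb G_N(\Psi_{u,N}-\Psi_{u',N})\big|^{2k}\le C_k|u-u'|^{2k\alpha}. \tag{S.11}$$
Taking $2k\alpha>1$ proves tightness in $C(J)$, by Kolmogorov's criterion.

**Part (b):** By (a) and Markov's inequality for polynomials, $\sup_J|\widehat\psi'-\psi'|=O_p(D^2N^{-1/2})=o_p(1)$. So $\widehat\psi$ is strictly increasing with probability tending to one. Asymptotic equicontinuity gives
$$\sqrt N\big(\widehat\psi(\widehat F_c)-\psi(F_c)\big)\rightsquigarrow\mathbb V_c\quad\text{in }\ell^\infty(\mathcal Y_1),$$
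jointly for the three observed cells in (2). Hence $\sqrt N\big(\widehat\psi(\widehat F^0_{gt})-\widehat\psi(F^0_{gt})\big)$ converges weakly to $\mathbb V_{gs}+\mathbb V_{ht}-\mathbb V_{hs}-\mathbb Z(F^0_{gt})$. The mean value theorem gives the stated limit.

**Part (c):** The bootstrap DFs are also within $O_p(N^{-1/2})$ of the true DFs. The derivation of (S.9) therefore applies to the bootstrap estimator, with $\mathbb G_N+\mathbb G_N^*$ in place of $\mathbb G_N$, where $\mathbb G_N^*$ is the centred bootstrap empirical process.

For each $u$, the second moment of $\mathbb G_N^*(\Psi_{u,N}-\Psi_u)$ is at most $\mathbb E(\Psi_{u,N}-\Psi_u)^2\to0$. The bootstrap central limit theorem then gives conditional finite-dimensional convergence, jointly with the bootstrap DFs. Applying Rosenthal's inequality conditionally on the data, and then to the sample second moment, gives (S.11) for $\mathbb G_N^*$. This yields conditional tightness in probability. The expansion in Part (b) transfers the result to $\widehat F^0_{gt}$ and $\widehat{\mathrm{DTT}}$. ∎
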